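# Maximizing Certified AUROC with Terraced Signed Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified AUROC was introduced to evaluate one-class detectors that learn a Signed Distance Function (SDF) with a 1-Lipschitz network. We ask which 1-Lipschitz score maximizes it. For smooth overlapping distributions in any dimension, we compute the maximum exactly to first order in the attack radius $\epsilon$. Unless the level sets of the likelihood ratio are parallel, it is attained neither by an SDF nor by any score independent of $\epsilon$. It is attained by a staircase of flat terraces, about $2\epsilon$ apart in value, joined by SDF ramps. This quantization is forced: the score differences of every optimal family develop a Dirac comb of explicit weight. We also solve the problem for any mixture of radii. Every finite list of radii rewards quantization, whereas the uniform average over $[0,\epsilon]$ does not. Finally, we obtain the exact first-order gap between the best certified AUROC and the best AUROC under attack.

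## 1 Introduction

A one-class detector gives each input a normality score, and should rank a normal point $X\sim P$ above an independent anomaly $Z\sim Q$. The OCSDF method of Béthune et al. (2023) uses as its score the signed distance to the support of $P$, fitted by a 1-Lipschitz network. An $l_2$ attack of radius $\epsilon$ moves such a score by at most $\epsilon$. This led those authors to the **certified AUROC**. With normal points scoring high and ties counted as failures, it reads

$$\mathrm{AUROC}_\epsilon(f)=\mathbb P\big(f(X)-f(Z)>2\epsilon\big).$$

**Which 1-Lipschitz score is best for this metric?** If the two supports are more than $2\epsilon$ apart, the distance to the support of $P$ gives a perfect score. If they overlap, there are two natural candidates. One is an SDF, which gives the best certificates at a single threshold. The other is the likelihood ratio, which gives the best ranking, rescaled to be 1-Lipschitz. In general, neither is optimal.

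The reason is that two points whose scores differ by at most $2\epsilon$ earn nothing, whatever their order. When scores are spread evenly, each point is too close to a window of scores of width $4\epsilon$. After rounding to a grid of step just above $2\epsilon$, it is too close only to its own cell, so the loss is halved. Rounding is discontinuous, but it can be done partially wherever the score has **unused slope**. We determine exactly how much this gains, and prove that nothing gains more.

The paper has three contributions. **(1)** We compute the first-order optimum of certified AUROC over all 1-Lipschitz scores, for one radius or any mixture of radii, and construct scores that attain it. **(2)** For one radius, we prove that every optimal family is quantized. **(3)** We identify the mixtures of radii that reward quantization, and compare the optimum with the best AUROC under attack.

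## 2 Related Work

**Certified AUROC.** Bitterwolf et al. (2020) bound the AUROC under attack by interval propagation. Béthune et al. (2023) obtain the certificate above from a Lipschitz bound. Dastmalchi Saei and Mahmoody (2026) extend it to input-dependent intervals, train with a loss that targets it, and report gains over OCSDF. These works prove that the certificates are sound. To our knowledge, the maximizing scores have not been described.

**Optimal scores and SDFs.** At $\epsilon=0$, any increasing function of the likelihood ratio is optimal (Clémençon et al., 2008). At a single threshold, the SDF to the decision boundary has exact certificates (Béthune et al., 2022), so a global Lipschitz bound loses nothing (see also Leino et al., 2021). AUROC requires one function to serve all thresholds at once. The link between adversarial risk and perimeter is developed by Bungert et al. (2023), and Proposition 2 below is a ranking analogue of it.

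**Staircases and cluster crystals.** Antonucci et al. (2020) show that staircases are optimal for a thresholded nonlocal approximation of Sobolev norms. Their functional is different and has no slope constraint. Our one-dimensional auxiliary problem is the high-density ground state problem for a bounded pair potential. The Fourier criterion for pattern formation in that problem, and the lattice ground state for a box potential, are known (Likos et al., 2007; Sütő, 2011). We include short proofs of the versions we need. What is new is the reduction of the Lipschitz problem in $\mathbb R^d$ to that problem, and its consequences.

## 3 Method

### 3.1 The calibrated likelihood ratio

Let $\Omega\subset\mathbb R^d$ be open and convex, such as a box or $\mathbb R^d$. Let $\mathrm{Lip}_1$ be the set of 1-Lipschitz functions on $\Omega$ for the Euclidean norm.

**Assumption 1 (Smooth overlap).** $P$ and $Q$ have positive $C^1$ densities $p,q$ on $\Omega$, and $\ell=\log(p/q)$ satisfies $\nabla\ell\ne0$ almost everywhere. Let $a,b$ be the densities of $\ell(X),\ell(Z)$, and put

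$$M(t)=\sup\{\|\nabla \ell(x)\|:\ell(x)=t\},\qquad t\in\ell(\Omega).$$

We assume that $\int(a^2+b^2)M\,dt<\infty$.

This assumption holds throughout. Integrals in $t$ run over $\ell(\Omega)$. The best clean AUROC is $A^*=\mathbb P(\ell(X)>\ell(Z))$.

**Definition 1 (Calibrated score).** Let $g=G\circ\ell$, where $G$ is a primitive of $1/M$. Put

$$s(t)=\frac{\mathbb E[\|\nabla\ell(X)\|\mid \ell(X)=t]}{M(t)},\qquad \Gamma=\int abM\,dt,\qquad \Gamma_0=\int abM(1-s)^2\,dt .$$

The score $g$ is 1-Lipschitz and ranks points as $\ell$ does (Lemma 1). On almost every level set, its slope has supremum $1$ and mean $s(t)$. The integrability condition says that $g(X)$ and $g(Z)$ have square-integrable densities.

The constant $\Gamma_0$ measures the unused slope. It vanishes exactly when $g$ solves the Eikonal equation $\|\nabla g\|=1$ almost everywhere. This is what we mean by parallel level sets.

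### 3.2 Terracing with signed distance functions

Let $S_t(x)=\operatorname{sign}(g(x)-t)\,d(x,\{g=t\})$ be the signed distance to a level set of $g$, with $d(x,\emptyset)=\infty$.

**Definition 2 (Terraced SDF).** Fix a grid of step $2\tau$ in $\mathbb R$. For $x\in\Omega$, let $t$ be a grid point nearest to $g(x)$, and set

$$f(x)=t+\max\{-\tau,\min\{\tau,S_t(x)\}\}. \tag{1}$$

This score is 1-Lipschitz. It crosses each selected level set of $g$ at slope one and is flat in between.

**Theorem 1. Optimal certified AUROC.** *As $\epsilon\to0$,*

$$\sup_{f\in \mathrm{Lip}_1}\mathrm{AUROC}_\epsilon(f)=A^*-(2\Gamma-\Gamma_0)\,\epsilon+o(\epsilon).$$

*Terraced SDFs with suitable grids and $\tau=(1+o(1))\epsilon$ attain this expansion. In comparison, $\mathrm{AUROC}_\epsilon(g)=A^*-2\Gamma\epsilon+o(\epsilon)$.*

**Remark 1.** Counting a gap of exactly $2\epsilon$ as a success gives the same expansion, by comparison with the radius $(1-\delta)\epsilon$. By Fatou's lemma, the supremum is also unchanged on any subclass of $\mathrm{Lip}_1$ that is dense for locally uniform convergence. The norm-constrained GroupSort networks of Anil et al. (2019, Theorem 3) are such a class.

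### 3.3 Mixtures of radii

Certified AUROC is usually reported at several radii. For a probability measure $\lambda$ on $(0,1]$, define the loss

$$\Delta_\epsilon(f)=A^*-\int \mathrm{AUROC}_{r\epsilon}(f)\,d\lambda(r).$$

A family $(f_\epsilon)$ in $\mathrm{Lip}_1$ is **optimal** if $\Delta_\epsilon(f_\epsilon)=\inf_{\mathrm{Lip}_1}\Delta_\epsilon+o(\epsilon)$. Put

$$K(u)=\lambda\{r:r\ge|u|\},\qquad \kappa=\int K=2\int r\,d\lambda .$$

**Definition 3 (Pattern).** A pattern is a nonnegative measure $\xi$ on $\mathbb R$ with some period $T$ and $\xi([0,T))=T$. Its energy is

$$E(\xi)=\frac1T\int_{[0,T)}\int_{\mathbb R}K(v-v')\,d\xi(v')\,d\xi(v).$$

Let $c$ be the infimum of $E$ over all patterns. It depends only on $\lambda$.

**Theorem 2. Optimum for a mixture of radii.** *As $\epsilon\to0$,*

$$\inf_{f\in\mathrm{Lip}_1}\Delta_\epsilon(f)=\big[\kappa\Gamma-(\kappa-c)\Gamma_0\big]\epsilon+o(\epsilon).$$

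*Every optimal family converges to $g$ locally uniformly, up to additive constants. Every fixed $f\in\mathrm{Lip}_1$ has $\liminf\Delta_\epsilon(f)/\epsilon\ge\kappa\Gamma$, and $\Delta_\epsilon(g)/\epsilon\to\kappa\Gamma$.*

The gain over the best fixed score is therefore the product of $\kappa-c$, which depends only on the radii, and $\Gamma_0$, which depends only on the data.

The proofs are in Appendix A. Their idea is that the density of a 1-Lipschitz score at a given value is at least the weighted perimeter of the corresponding superlevel set. Perimeter is lower semicontinuous, so a fraction $s(t)$ of the mass must stay evenly spread. The remaining fraction $1-s(t)$ can be arranged in any pattern.

## 4 Properties

### 4.1 Quantization is unavoidable

In this subsection $\lambda=\delta_1$. Let $W$ be the finite measure with density $w=\sqrt{pq}$, which weights the region where the classes overlap.

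**Theorem 3. Optimal scores are quantized.** *For every optimal family $(f_\epsilon)$ and every $\psi\in C_c(\mathbb R)$,*

$$\frac1{2\epsilon}\iint\psi\Big(\frac{f_\epsilon(x)-f_\epsilon(z)}{2\epsilon}\Big)dW(x)\,dW(z)\longrightarrow(\Gamma-\Gamma_0)\int\psi+\Gamma_0\sum_{k\in\mathbb Z}\psi(k).$$

*If $\Omega$ and $\ell$ are bounded, then for every non-integer $\beta>0$,*

$$\mathrm{AUROC}_{\beta\epsilon}(f_\epsilon)=A^*-\big[2\beta(\Gamma-\Gamma_0)+(2\lfloor\beta\rfloor+1)\Gamma_0\big]\epsilon+o(\epsilon). \tag{2}$$

In the bounded case, all optimal families thus share the same limiting curve of certified AUROC against radius. It drops by $2\Gamma_0\epsilon$ at each multiple of the radius for which the score was optimized.

**Corollary 1.** *Suppose $\Gamma_0>0$. No family of signed distance functions is optimal, whatever the underlying sets. For fixed $0<\beta<1$, no family is optimal at both radii $\epsilon$ and $\beta\epsilon$.*

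### 4.2 Which radii reward quantization

**Proposition 1 (Fourier criterion).** *We have $\kappa/2\le c\le\kappa$. For a single radius, $c=\kappa/2=1$. Moreover,*

$$c=\kappa\iff\int\sin(\omega r)\,d\lambda(r)\ge0\quad\text{for all }\omega>0 .$$

*This condition fails if $\lambda$ has finite support. It holds if $\lambda$ has a non-increasing density on $(0,1]$.*

When $\Gamma_0>0$, every weighted average over finitely many radii therefore favors scores with structure at scale $\epsilon$. Under the uniform average on $[0,\epsilon]$, the calibrated score $g$ is already optimal.

### 4.3 Certified and true robustness

For any Borel score $f$, the AUROC under attack is

$$R_\epsilon(f)=\mathbb P\Big(\inf_{B(X,\epsilon)\cap\Omega}f>\sup_{B(Z,\epsilon)\cap\Omega}f\Big),$$

where the balls are open.

**Proposition 2 (AUROC under attack).** *We have $\sup_fR_\epsilon(f)=A^*-2\epsilon\int abMs\,dt+o(\epsilon)$, and $g$ attains this expansion. Consequently,*

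$$\sup_{f\text{ Borel}}R_\epsilon(f)-\sup_{f\in\mathrm{Lip}_1}\mathrm{AUROC}_\epsilon(f)=\epsilon\int abM(1-s^2)\,dt+o(\epsilon).$$

To first order, terracing improves the certificate but cannot improve the true robustness of $g$. A gap between the two optima remains exactly when $\Gamma_0>0$.

## 5 Example

### 5.1 Gaussian data

Take $P=\mathcal N(0,\Sigma)$ and $Q=\mathcal N(0,2\Sigma)$, where $\Sigma$ has eigenvalues $0<\mu_1\le\dots\le\mu_d$. Up to a constant, $g(x)=-\sqrt{\mu_1}\,\|\Sigma^{-1/2}x\|$. Both score densities are bounded, so Assumption 1 holds. The mean slope is constant:

$$s=\mathbb E\Big(\sum_i\frac{\mu_1}{\mu_i}\,\Theta_i^2\Big)^{1/2},\qquad\Theta\text{ uniform on the unit sphere}.$$

| Quantity | First-order loss from $A^*$, in units of $\Gamma\epsilon$ |
|---|---|
| Certified AUROC of $g$ | $2$ |
| Best certified AUROC | $1+2s-s^2$ |
| Best AUROC under attack | $2s$ |

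The three values agree only when $\Sigma$ is isotropic. If $\mu_2=\dots=\mu_d=d\mu_1$, Jensen's inequality gives $s\le\sqrt{2/d}$. As $d$ grows, the three coefficients then tend to $2$, $1$ and $0$.

### 5.2 Limitations

The expansions hold for fixed $P,Q$ as $\epsilon\to0$, and we give no rate for the remainder. The construction uses the likelihood ratio, so it describes the target of training rather than an algorithm. When $Q$ is uniform on a box, as at the initialization of OCSDF, it uses only the density of the normal class. Finally, Theorem 3 concerns the scale $\epsilon$. It does not rule out networks with unit gradient norm that imitate a terrace by finer oscillations.

## 6 Conclusion and future work

Certified AUROC turns the unused slope of the likelihood ratio into terraces, and the gain is given by an explicit geometric constant. Averaging the certificate uniformly over radii removes this incentive to first order. It remains to describe the maximizers at a fixed radius, and to test whether networks trained on this metric develop the steps predicted by (2).

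## A Proofs

Throughout, $h=2\epsilon$, and $f_\sharp$ denotes the pushforward of a measure by $f$. A point is regular if $\nabla\ell\neq0$ there.

### A.1 The calibrated score and its near ties

**Lemma 1.** *The set $J=\{M>0\}$ is open, and $0<M<\infty$ almost everywhere on $\ell(\Omega)$. The function $G$ is locally absolutely continuous and strictly increasing. The score $g$ is 1-Lipschitz, and*

$$\sigma:=\|\nabla g\|=\|\nabla\ell\|/M(\ell)\in(0,1]\quad\text{almost everywhere.}$$

*Proof.* Near a regular point, $\ell$ is a $C^1$ coordinate. It follows that preimages of null sets under $\ell$ are null, that $\{M>y\}=\ell(\{\|\nabla\ell\|>y\})$ is open for $y\ge0$, and that $a,b>0$ almost everywhere on $J$.

Along a unit-speed segment, the derivative of $\ell$ is at most $M(\ell)$ in absolute value. Hence, for $\delta>0$,

$$\Big|\int_{\ell(z)}^{\ell(x)}\frac{dt}{\max(M(t),\delta)}\Big|\le\|x-z\|.$$

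Letting $\delta\to0$ shows that $1/M$ is locally integrable and that $g\in\mathrm{Lip}_1$. In particular $M>0$ almost everywhere, and Assumption 1 then gives $M<\infty$ almost everywhere. The chain rule gives the formula for $\sigma$. ∎

The ratios $p/q$ and $w/q$ are functions of $\ell$. Therefore $P$, $Q$ and $W$ have the same conditional laws given $\ell=t$, and $\ell_\sharp W$ has density $\sqrt{ab}$. Let $\chi_t$ be the conditional law of $\sigma$, whose mean is $s(t)$. Define

$$\pi=\int(\chi_t\otimes\chi_t)\,abM\,dt .$$

This is a symmetric measure on $(0,1]^2$. Its mass is $\Gamma$, and $\int(1-\sigma)(1-\sigma')\,d\pi=\Gamma_0$.

**Lemma 2 (Near ties).** *Let $U=(g(X)-g(Z))/h$ and fix $C>0$. On $[0,1]^2\times[-C,C]$, the law of $(\sigma(X),\sigma(Z),U)$, divided by $h$, converges weakly to $\pi\otimes du$ as $h\to0$. If $P(N_h)+Q(N_h)\to0$, then*

$$\mathbb P\big(|U|\le C,\ X\in N_h\text{ or }Z\in N_h\big)=o(h).$$

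*Proof.* For Borel sets $A,B\subset\Omega$, let $\alpha_A,\beta_B$ be the densities of $g_\sharp(P|_A)$ and $g_\sharp(Q|_B)$. Since $\alpha_\Omega\circ G=aM$ and $\beta_\Omega\circ G=bM$, they all belong to $L^2$. On the event $\{X\in A,Z\in B\}$, the variable $U$ has subdensity

$$h\int\alpha_A(y+hu)\beta_B(y)\,dy\le h\|\alpha_A\|_2\|\beta_B\|_2 .$$

By continuity of translations in $L^2$, the integral tends to $\int\alpha_A\beta_B$ uniformly for $|u|\le C$. For $A=\sigma^{-1}(A')$ and $B=\sigma^{-1}(B')$, this limit is $\pi(A'\times B')$. Convergence on product sets gives the first claim.

For the second, $\alpha_{N_h}\le\alpha_\Omega$ and $\|\alpha_{N_h}\|_1\to0$, so $\|\alpha_{N_h}\|_2\to0$. The same holds for $\beta_{N_h}$, and the displayed bound applies. ∎

### A.2 Pattern energies (Proposition 1)

Lebesgue measure has energy $\kappa$, so $c\le\kappa$.

Suppose $0\le\tilde K\le K$ is even and has a nonnegative Fourier transform. For a pattern with a smooth density, Parseval's identity expresses its $\tilde K$-energy as a sum of nonnegative terms. The zero frequency contributes $\int\tilde K$, so $E(\xi)\ge\int\tilde K$.

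Mollifying a general pattern amounts to mollifying $K$ twice. Since $K$ is bounded and upper semicontinuous, the upper limit of the mollified energies is at most $E(\xi)$. Hence $c\ge\int\tilde K$.

The kernel $\tilde K(u)=\int(1-|u|/r)_+\,d\lambda(r)$ qualifies and gives $c\ge\kappa/2$. For $\lambda=\delta_1$ and $T>1$, the pattern

$$\xi_T=T\sum_{j\in\mathbb Z}\delta_{T(j+1/2)}$$

has energy $T$. Thus $c=1$ in that case.

Next, $\hat K(\omega)=\frac2\omega\int\sin(\omega r)\,d\lambda(r)$. If $\hat K\ge0$, taking $\tilde K=K$ gives $c=\kappa$. If $\hat K(\omega)<0$, the pattern $(1+\cos\omega v)\,dv$ has energy $\kappa+\hat K(\omega)/2<\kappa$.

A non-increasing density is a mixture of uniform densities on intervals $(0,r_0]$, and $\int_0^{r_0}\sin(\omega r)\,dr\ge0$. If $\lambda$ has finite support, Dirichlet's simultaneous approximation theorem gives $\omega_n\to\infty$ with $e^{i\omega_nr}\to1$ on that support. Then $\int\sin((\omega_n-1)r)\,d\lambda\to-\int\sin r\,d\lambda<0$. ∎

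We will also use the following consequence of the definition of $c$. If $\zeta$ is a finite nonnegative measure on an interval of length $T$, then

$$\iint K(v-v')\,d\zeta\,d\zeta\ge\frac{c\,\zeta(\mathbb R)^2}{T+2}. \tag{3}$$

To see this, repeat $\zeta$ with period $T+2$ and normalize it to a pattern. Distinct copies do not interact, because $K$ vanishes outside $[-1,1]$.

### A.3 Lower bound on the loss

Let $\epsilon_n\to0$ and $f_n\in\mathrm{Lip}_1$, with $\Delta_{\epsilon_n}(f_n)/\epsilon_n\to L<\infty$. Write $h=2\epsilon_n$. After adding constants and extracting a subsequence, the Arzelà–Ascoli theorem gives $f_n\to f\in\mathrm{Lip}_1$ locally uniformly. Then $\nu_n=(f_n)_\sharp W$ converges weakly to $\nu=f_\sharp W$.

For a bounded Borel function $\psi$ with compact support, put

$$\psi_h=\frac1h\psi(\cdot/h),\qquad B_n^\psi(\zeta)=\iint\psi_h(y-y')\,d\zeta(y)\,d\zeta(y').$$

**Step 1: a quadratic lower bound.** Let $F(x,z)=\max\{p(x)q(z),p(z)q(x)\}$, so that $A^*=\frac12\iint F$. By symmetry, for every radius $r>0$,

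$$A^*-\mathrm{AUROC}_r(f_n)=\iint_{f_n(x)-f_n(z)>2r}\big(F-p(x)q(z)\big)+\frac12\iint_{|f_n(x)-f_n(z)|\le2r}F. \tag{4}$$

Let $I_n\ge0$ be the first integral at $r=\epsilon_n$. That integral only increases when $r$ decreases. Also $F(x,z)\ge w(x)w(z)$. Averaging (4) over the radii gives

$$\Delta_{\epsilon_n}(f_n)\ge I_n+\epsilon_nB_n^K(\nu_n). \tag{5}$$

**Step 2: the limit is a function of $\ell$.** By (5), $I_n\to0$. The integrand of $I_n$ is positive when $\ell(x)<\ell(z)$. By Fatou's lemma, the open set $\{f(x)>f(z),\ \ell(x)<\ell(z)\}$ is null, hence empty.

Every neighborhood of a regular point $x$ contains points with larger and with smaller values of $\ell$. By continuity, $f(z)=f(x)$ whenever $\ell(z)=\ell(x)$. Thus $f=H\circ\ell$ on the open set $\ell^{-1}(J)$, which has full measure, and $H$ is non-decreasing on $J$.

Restrict this identity to the line through a regular point $x$ in the direction $\nabla\ell(x)$. It shows that $H$ is locally Lipschitz, and that $H'(\ell(x))\|\nabla\ell(x)\|\le1$ when the derivative exists. Taking the supremum over a level set gives

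$$\eta:=MH'\le1\quad\text{almost everywhere.}$$

**Step 3: an $L^2$ bound.** Choose $\delta_0>0$ with $K(\delta_0)>0$. Partition $\mathbb R$ into intervals $A_j$ of length $\delta_0h$. By (5), $\sum_j\nu_n(A_j)^2=O(h)$.

On $A_j$, the function $|\psi_h*\nu_n|$ is at most $\|\psi\|_\infty/h$ times the mass of a bounded number of neighboring intervals. Hence $\|\psi_h*\nu_n\|_2$ and $B_n^{|\psi|}(\nu_n)$ are bounded. Moreover, $\psi_h*\nu_n\to(\int\psi)\nu$ as distributions. Therefore $\nu$ has a density $m\in L^2$, and

$$\psi_h*\nu_n\rightharpoonup\Big(\int\psi\Big)m\quad\text{weakly in }L^2. \tag{6}$$

**Step 4: the mass that cannot concentrate.** Define the weighted perimeter

$$\mathrm{Per}(A)=\sup\Big\{\int_A\operatorname{div}(wV):V\in C_c^1(\Omega;\mathbb R^d),\ \|V\|\le1\Big\}.$$

As a supremum of continuous functionals, it is lower semicontinuous under $L^1_{\rm loc}$ convergence of sets. By the coarea formula (Ambrosio et al., 2000, Theorem 3.40), the measure $f_\sharp(\|\nabla f\|W)$ has density

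$$\rho(y)=\mathrm{Per}(\{f>y\}).$$

The same formula holds for $f_n$. Since $\|\nabla f\|\le1$, we have $\rho\le m$. Put

$$\rho_n(y)=\min\{\rho(y),\mathrm{Per}(\{f_n>y\})\},\qquad \zeta_n=\nu_n-\rho_n\,dy .$$

The bound $\|\nabla f_n\|\le1$ gives $\zeta_n\ge0$.

The level sets of $f$ are null because $\nu$ has a density. Thus $\{f_n>y\}\to\{f>y\}$ in $L^1_{\rm loc}$. Lower semicontinuity gives $\rho_n\to\rho$ almost everywhere. By domination, the convergence also holds in $L^1$ and $L^2$.

Now expand $B_n^\psi(\nu_n-\rho_n\,dy)$. In each cross term, one factor converges strongly in $L^2$ and the other converges weakly by (6). We obtain

$$B_n^\psi(\nu_n)-B_n^\psi(\zeta_n)\longrightarrow\Big(\int\psi\Big)\int(2m\rho-\rho^2). \tag{7}$$

**Step 5: the remaining mass.** Partition $\mathbb R$ into intervals $A_j$ of fixed length $\delta$. Discard interactions between different intervals and apply (3) after rescaling by $1/h$:

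$$B_n^K(\zeta_n)\ge\frac{c}{\delta+2h}\sum_j\zeta_n(A_j)^2 .$$

We have $\zeta_n(A_j)\to\int_{A_j}(m-\rho)$. Apply Fatou's lemma and then let $\delta\to0$:

$$\liminf B_n^K(\zeta_n)\ge c\int(m-\rho)^2 .$$

Together with (5) and (7), this gives

$$L\ge\liminf B_n^K(\nu_n)\ge c\int m^2+(\kappa-c)\int(2m\rho-\rho^2). \tag{8}$$

**Step 6: change of variables.** We have $\nu=H_\sharp(\sqrt{ab}\,dt)$. The set $H(\{H'=0\})$ is null and $\nu$ has a density, so $H'>0$ almost everywhere on $J$. In particular $H$ is injective. Since $\|\nabla f\|=H'(\ell)\|\nabla\ell\|$, it follows that

$$m\circ H=\sqrt{ab}/H',\qquad\rho\circ H=\sqrt{ab}\,Ms,$$

and both densities vanish outside $H(J)$. Substituting $y=H(t)$ in (8) yields

$$L\ge\int abM\Big[\frac c\eta+(\kappa-c)(2s-s^2\eta)\Big]dt\ge\kappa\Gamma-(\kappa-c)\Gamma_0. \tag{9}$$

The last inequality holds because $0<c\le\kappa$, so the bracket is strictly decreasing in $\eta\in(0,1]$.

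Equality in (9) forces $\eta=1$ almost everywhere. Then $\nabla f=\nabla g$ almost everywhere, so $f-g$ is constant.

Finally, if $f_n=f$ for every $n$, then $\nu_n=m\,dy$. In this case $B_n^K(\nu_n)\to\kappa\int m^2=\kappa\int abM/\eta$, and so $L\ge\kappa\Gamma$.

### A.4 Realizing a pattern (Theorems 1 and 2)

**Lemma 3.** *For every pattern $\xi$, there is a family $(f_\epsilon)$ in $\mathrm{Lip}_1$ with*

$$\limsup_{\epsilon\to0}\Delta_\epsilon(f_\epsilon)/\epsilon\le\kappa(\Gamma-\Gamma_0)+E(\xi)\Gamma_0 .$$

*Proof.* **Step 1: construction.** Put $O_t=t+S_t$. By convexity of $\Omega$, each $O_t$ is 1-Lipschitz or identically $\pm\infty$. Since $g$ is 1-Lipschitz,

$$O_t(x)\ge g(x)\ \text{ if }t\le g(x),\qquad O_t(x)\le g(x)\ \text{ if }t\ge g(x). \tag{10}$$

Moreover, $O_t(x)$ is non-increasing in $t$. Indeed, suppose $g(x)<t<t'$. A segment from $x$ to $\{g=t'\}$ meets $\{g=t\}$ with at least $t'-t$ of its length remaining, so $|S_{t'}(x)|\ge|S_t(x)|+t'-t$. The case $t<t'<g(x)$ is symmetric, and (10) covers the remaining case.

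Let $T$ be the period of $\xi$, let $\Xi$ be a non-decreasing function with $d\Xi=\xi$, and put $D=\sup_v|\Xi(v)-v|<\infty$. For a phase $\theta\in[0,T)$, define

$$t(y)=h\big(\Xi(y/h+\theta)-\theta\big),\qquad f^\theta(x)=\sup_{y\in\mathbb R}\min\{y,O_{t(y)}(x)\}. \tag{11}$$

Since $|t(y)-y|\le Dh$, (10) gives $|f^\theta-g|\le Dh$. As a finite-valued supremum of 1-Lipschitz functions, $f^\theta$ is 1-Lipschitz.

**Step 2: local form.** For $0<\sigma\le1$, put

$$\Psi_\sigma(v)=\sigma v+(1-\sigma)\Xi(v),\qquad\Phi_\sigma(v)=\sup\{v':\Psi_\sigma(v')\le v\}.$$

The function $\Phi_\sigma$ is $1/\sigma$-Lipschitz, commutes with translation by $T$, and stays within $D$ of the identity. It is jointly continuous in $(\sigma,v)$, because $|\Psi_\sigma-\Psi_{\sigma'}|\le D|\sigma-\sigma'|$. It pushes Lebesgue measure forward to $\sigma\,dv+(1-\sigma)\xi$.

Let $g$ be differentiable at $x$, with $\sigma(x)>0$. As $t\to g(x)$,

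$$S_t(x)=\frac{g(x)-t}{\sigma(x)}+o(|g(x)-t|).$$

The value $f^\theta(x)$ is the point where the non-increasing function $y\mapsto O_{t(y)}(x)$ crosses the identity. For $|y-g(x)|\le(D+1)h$, this function is uniformly within $o(h)$ of

$$y\mapsto t(y)+\frac{g(x)-t(y)}{\sigma(x)},$$

which is also non-increasing. The latter is at least $y$ exactly when $\Psi_{\sigma(x)}(y/h+\theta)\le g(x)/h+\theta$. Both crossing points lie within $Dh$ of $g(x)$, and by monotonicity they differ by $o(h)$. Hence, for almost every $x$ and every $\theta$,

$$f^\theta(x)/h+\theta=\Phi_{\sigma(x)}\big(g(x)/h+\theta\big)+o(1). \tag{12}$$

**Step 3: averaging over the phase.** Fix $r,\delta\in(0,1]$ and put $r'=r+\delta$. The loss at radius $r\epsilon$ is

$$A^*-\mathrm{AUROC}_{r\epsilon}(f^\theta)=\mathbb E\big[\mathbf 1\{U>0\}-\mathbf 1\{f^\theta(X)-f^\theta(Z)>hr\}\big].$$

The integrand vanishes for $|U|>2D+2$. By Lemma 2, the loss is $O(h)$ uniformly in $r$ and $\theta$. By the same lemma, the points where the error in (12) exceeds $\delta/2$ contribute $o(h)$. Dominated convergence preserves this estimate after averaging over $\theta$.

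The average loss is therefore at most $\mathbb E\,k(\sigma(X),\sigma(Z),U)+o(h)$, where

$$k(\sigma,\sigma',u)=\mathbf 1\{u>0\}-\frac1T\int_0^T\mathbf 1\{\Phi_\sigma(v+u)-\Phi_{\sigma'}(v)>r'\}\,dv .$$

This function is bounded and vanishes for $|u|>2D+2$. It is upper semicontinuous outside the closed set $\{\sigma\sigma'u=0\}$, which is null for $\pi\otimes du$. By Lemma 2 and the portmanteau theorem, the average loss is at most $h\iint k\,d\pi\,du+o(h)$.

**Step 4: evaluation.** Integrate over pairs $(v,v')$ modulo translation by $(T,T)$, and exchange their roles in the second term below. This gives

$$\int\big[k(\sigma,\sigma',u)+k(\sigma',\sigma,u)\big]du=\frac1T\Big|\{(v,v')\bmod(T,T):|\Phi_\sigma(v)-\Phi_{\sigma'}(v')|\le r'\}\Big| .$$

Let $E_{r'}(\xi)$ be the energy of $\xi$ for the kernel $\mathbf 1_{[-r',r']}$. By the pushforward formula of Step 2, the right side equals

$$2r'\big[1-(1-\sigma)(1-\sigma')\big]+(1-\sigma)(1-\sigma')E_{r'}(\xi).$$

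Since $\pi$ is symmetric and $h=2\epsilon$, the average loss is at most

$$\epsilon\big[2r'(\Gamma-\Gamma_0)+E_{r'}(\xi)\Gamma_0\big]+o(\epsilon).$$

Let $\delta\downarrow0$, using the right continuity of $r\mapsto E_r(\xi)$. Then integrate against $\lambda$ by the reverse Fatou lemma, noting that $\int E_r(\xi)\,d\lambda=E(\xi)$. For each $\epsilon$, choose a phase whose loss $\Delta_\epsilon$ is no larger than the average. ∎

*Proof of Theorem 2.* Inequality (9) and Lemma 3 give the expansion. The equality case of (9), applied to subsequences, gives convergence to $g$. The bound for fixed scores was proved at the end of A.3. For the Lebesgue pattern we may take $D=0$, so $f^\theta=g$. Lemma 3 then gives the matching bound for $g$. ∎

*Proof of Theorem 1.* For $\lambda=\delta_1$ we have $\kappa=2$ and $c=1$, which gives both expansions.

It remains to identify the scores. Take $\xi=\xi_T$ with $T>1$, and let $\Xi(v)$ be the multiple of $T$ nearest to $v$. With $\tau=T\epsilon$, formula (11) becomes

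$$f^\theta=\sup_{t'}\min\{t'+\tau,O_{t'}\},$$

where $t'$ runs over a grid of step $2\tau$.

Let $t$ be a grid point nearest to $g(x)$. By (10), the terms with $t'<t$ equal $t'+\tau$, and their maximum is $t-\tau$. By (10) and monotonicity, the terms with $t'>t$ are at most $\min\{g(x),O_t(x)\}\le\min\{t+\tau,O_t(x)\}$. So $f^\theta$ is the terraced SDF (1).

Since $E(\xi_T)=T$, letting $T\downarrow1$ sufficiently slowly with $\epsilon$ attains the optimum. ∎

### A.5 Quantization (Theorem 3 and Corollary 1)

Take any sequence from an optimal family, and a subsequence as in A.3. Now $K=\mathbf 1_{[-1,1]}$, and equality holds in (8) and (9). Using (5) and (7), we get

$$\int(m-\rho)^2=\Gamma_0,\qquad\int(2m\rho-\rho^2)=\Gamma-\Gamma_0,\qquad B_n^K(\zeta_n)\to\Gamma_0,\qquad I_n=o(\epsilon_n).$$

Define nonnegative measures $\gamma_n$ by $\int\psi\,d\gamma_n=B_n^\psi(\zeta_n)$. They are locally bounded by Step 3 of A.3. Let $\gamma$ be any vague subsequential limit. By (7), it suffices to prove that $\gamma=\Gamma_0\sum_k\delta_k$.

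Let $\varphi=\mathbf 1_{[0,1]}$ and $\Lambda(u)=(1-|u|)_+$. The functions $j_n=\varphi_h*\zeta_n$ converge weakly to $m-\rho$ in $L^2$. For every $v\in\mathbb R$,

$$\int\Lambda(u-v)\,d\gamma_n(u)=\int j_n(y+hv)\,j_n(y)\,dy. \tag{13}$$

Taking $v=0$ gives

$$B_n^K(\zeta_n)=\|j_n\|_2^2+\int_{[-1,1]}|u|\,d\gamma_n(u).$$

The left side tends to $\Gamma_0$, and $\liminf\|j_n\|_2^2\ge\Gamma_0$. The last integral therefore tends to zero, so $\gamma$ vanishes on $(-1,0)\cup(0,1)$. Also $\|j_n\|_2^2\to\Gamma_0$, so $j_n$ converges strongly in $L^2$.

Passing to the limit in (13) now gives $\Lambda*\gamma\equiv\Gamma_0$. Differentiating twice in the sense of distributions,

$$(\delta_{-1}-2\delta_0+\delta_1)*\gamma=0 .$$

By induction in both directions, $\gamma$ vanishes on every interval $(k,k+1)$. Then $\gamma(\{k\})=(\Lambda*\gamma)(k)=\Gamma_0$. This proves the first assertion.

Suppose $\Omega$ and $\ell$ are bounded. Then $f_n\to g$ uniformly, up to constants, and $G^{-1}$ is uniformly continuous. Hence $\ell(x)-\ell(z)\to0$ uniformly on the pairs with $|f_n(x)-f_n(z)|\le\max(1,\beta)h$. On these pairs, both $F(x,z)$ and $p(x)q(z)$ equal $(1+o(1))w(x)w(z)$.

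Apply (4) at radius $\beta\epsilon_n$. Its first integral is at most $I_n+o(\epsilon_n)=o(\epsilon_n)$. Its second term, divided by $\epsilon_n$, tends to the mass of $[-\beta,\beta]$ under $(\Gamma-\Gamma_0)\,du+\Gamma_0\sum_k\delta_k$. This is (2). ∎

*Proof of Corollary 1.* Suppose that signed distance functions $d_n$ form an optimal sequence. By Theorem 2, $d_n+y_n\to g$ locally uniformly for some constants $y_n$. We may assume that $y_n\to y_\infty\in[-\infty,\infty]$.

At almost every $x$, the score $g$ is differentiable and $g(x)\ne y_\infty$. For small $r$ and large $n$, we then have $|d_n(x)|>r$. Moving a distance $r$ from $x$ toward a nearest boundary point changes $d_n$ by exactly $r$. By compactness, some $z$ satisfies $|g(z)-g(x)|=\|z-x\|=r$. Letting $r\to0$ gives $\sigma(x)=1$. Hence $\Gamma_0=0$, a contradiction.

If a family were also optimal at radius $\beta\epsilon$, Theorem 3 at that radius would put an atom at $\beta$ in the limit measure for radius $\epsilon$. That measure has atoms only at integers. ∎

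### A.6 AUROC under attack (Proposition 2)

At almost every $x$, the infimum and supremum of $g$ over $B(x,\epsilon)$ are $g(x)\mp\epsilon\sigma(x)+o(\epsilon)$. A pair with $U>1$ is always robustly ranked. Fix $\delta>0$. Outside a set of points whose probability tends to zero, so is a pair with $U>(\sigma(X)+\sigma(Z))/2+\delta$. Lemma 2, followed by $\delta\to0$, gives

$$A^*-R_\epsilon(g)\le h\int\frac{\sigma+\sigma'}2\,d\pi+o(h)=2\epsilon\int abMs\,dt+o(\epsilon).$$

For the converse, take a smooth vector field $V$ with $\|V\|<1$ and compact support in the regular set. Attack by $X\mapsto X-\epsilon V(X)$ and $Z\mapsto Z+\epsilon V(Z)$. For small $\epsilon$, these maps are diffeomorphisms of $\Omega$. The attacked densities satisfy, in $L^1$,

$$p_\epsilon=p+\epsilon\operatorname{div}(pV)+o(\epsilon),\qquad q_\epsilon=q-\epsilon\operatorname{div}(qV)+o(\epsilon).$$

Every Borel score satisfies

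$$R_\epsilon(f)\le\frac12\iint\max\{p_\epsilon(x)q_\epsilon(z),p_\epsilon(z)q_\epsilon(x)\}.$$

The right side equals $A^*$ at $\epsilon=0$. Since $\ell(x)\ne\ell(z)$ almost everywhere, dominated convergence gives its derivative at zero:

$$\iint_{\ell(x)>\ell(z)}\big[\operatorname{div}(pV)(x)\,q(z)-p(x)\operatorname{div}(qV)(z)\big]=-\int\big(p\,b(\ell)+q\,a(\ell)\big)\,V\cdot\nabla\ell .$$

For the equality, integrate out one variable in each term and integrate by parts in the other. This is valid because the distribution functions of $\ell(X)$ and $\ell(Z)$ are absolutely continuous, and $\ell$ is locally a $C^1$ coordinate on the support of $V$.

Finally, let $V\to\nabla\ell/\|\nabla\ell\|$ almost everywhere. By dominated convergence, the derivative tends to $-2\int abMs\,dt$. This proves the expansion. Subtracting the expansion of Theorem 1 gives the gap, since $2-(1-s)^2-2s=1-s^2$. ∎
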